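# Leave-one-out iteration and exponentially accurate confidence sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterating the bootstrap reduces the coverage error of a confidence set to any fixed power of the sample size $N$. This work determines how much further one can go. We consider vector-valued functionals that are bounded and analytic in the weights of the data, with a consistent plug-in estimator and nondegenerate asymptotic variance. We construct a correction of order $1/N$ to the root of the empirical likelihood ratio. After adding independent noise of order $1/N$, the corrected root has a known distribution up to a total variation error $Ce^{-cN}$. The constants do not depend on the sample space, and no Cramér condition is needed. For scalar analytic functions of means, a local density and analyticity condition allows the noise to be omitted. Uniformly over our class of functionals, no confidence limit with root-$N$ precision improves on the order of the exponent. The construction is a leave-one-out iteration that converges linearly for a number of steps proportional to $N$.

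## 1. Introduction and overview

### 1.1. Background: Accuracy by iteration

**Confidence sets and pivots.** Let $\hat P$ be the empirical distribution of $N$ independent samples from $P$. Confidence sets for a functional $F(P)$ are usually built from a statistic $R(\hat P,\theta)$ whose law at $\theta=F(P)$ is nearly independent of $P$. Any remaining dependence on $P$ causes coverage error.

**Fixed-order theory.** The iterated bootstrap removes this dependence one order at a time [9, 3, 11]. So does the inversion of Edgeworth expansions [21]. Under moment and Cramér conditions, both attain coverage error $O(N^{-k})$ for any fixed $k$ [10]. Since the constants depend on $k$, these results do not say what accuracy is attainable with $N$ samples.

**Growing numbers of iterations.** For bias, Schäfer [16] goes beyond fixed orders. He treats the iterated bootstrap as Richardson iteration for a Möbius inversion problem. For a class of analytic functionals, about $\sqrt N$ iterations give bias $e^{-c\sqrt N}$. He asks whether black-box access to $F$ explains the gap to an exponent linear in $N$.

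The corresponding problem for coverage has two further difficulties. An entire distribution must be corrected, and the equation for the correction is nonlinear.

### 1.2. This work: The optimal order of coverage accuracy

**An exponentially accurate pivot.** Suppose that $F(\sum_i w_i\delta_{x_i})\in\mathbb R^p$ extends boundedly and holomorphically to an $\ell^1$-neighborhood of the relevant weights. Suppose also that the plug-in estimator is consistent, with nondegenerate asymptotic variance. Section 2 states these assumptions precisely. Theorem 5.2 gives a statistic $R$ such that, uniformly in $P$,

$$
d_{\rm TV}\Big(\sqrt N\,\big(R(\hat P,F(P))+J/N\big),\ Z+J/\sqrt N\Big)\le Ce^{-cN}.
$$

Here $Z$ is standard normal and $J$ is independent noise with a fixed, known law. The resulting confidence sets have exponentially small coverage error at all levels. For $p=1$, their endpoints differ from the usual normal ones by $O_P(1/N)$.

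**Scope.** Analyticity is required only in the weights. The dependence on the data points need only be measurable. The theorem thus covers rank correlations and the Kaplan–Meier estimator, as well as analytic functions of bounded means.

**The noise and the exponent.** For lattice data, randomization is the classical remedy [20] for coverage oscillations of order $N^{-1/2}$ [5]. Theorem 5.3 removes the noise for scalar analytic functions of means, under a local condition on the data. Theorem 5.4 gives a lower bound $e^{-CN}$ over our class of functionals, for all confidence limits with root-$N$ precision.

**One derivative per step.** The following heuristic explains the construction. A bootstrap iteration acts like $1/N$ times a second derivative. If the domain of analyticity shrinks by $\delta$, the residual is multiplied by $C/(N\delta^2)$. Contraction requires $\delta\gtrsim N^{-1/2}$, so the domain is used up after about $\sqrt N$ steps.

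We instead treat the residual as a function of both the population and the sample. We divide it by their difference and cancel it against a leave-one-out expression of mean zero. This multiplies it by $C/(N\delta)$, which allows $cN$ steps. Empirical likelihood supplies coordinates in which this division applies to characteristic functions.

## 2. Analytic functionals of weighted samples

**Notation.** Let $\mathcal X$ be a standard Borel space. A *weighted sample* is a finitely supported probability measure on $\mathcal X$. Let $\ell^1$ be the space of discrete complex measures, with $\|Q\|=\sum_z|Q(z)|$ and $\langle Q,g\rangle=\sum_zQ(z)g(z)$. Its elements of total mass one and zero form $E_1$ and $E_0$. We put $H=E_0\times\mathbb C^p$.

Products carry the maximum norm. On $\mathbb C^p$ we use the Euclidean norm and the *bilinear* product $a\cdot b$. We freely use Cauchy estimates in Banach spaces. We also use the polarization inequality: a symmetric $j$-linear map has norm at most $e^j$ times that of its homogeneous polynomial.

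**Assumptions.** Fix a class $\mathcal P$ of distributions and $\rho\in(0,1]$. Many functionals are regular only where a few moments are near their population values. We therefore fix a measurable $K:\mathcal X^m\to\mathbb R^d$ with $|K|\le1$ and put

$$
G(Q)=\int K\,dQ^{\otimes m},\qquad 
\mathcal Q=\{\text{weighted samples }Q:\ |G(Q)-G(P)|<\rho\text{ for some }P\in\mathcal P\}.
$$

For $K=0$, this is the set of all weighted samples. Let $F:\mathcal P\cup\mathcal Q\to\mathbb R^p$.

* **(A1)** On $\mathcal Q$, the functional $F$ is measurable in the atoms and weights. It extends holomorphically to $\{Q\in E_1:\operatorname{dist}(Q,\mathcal Q)<\rho\}$. The extension is real at real points and bounded by $M$.

The influence function and its covariance are

$$
\psi_Q(z)=DF(Q)[\delta_z-Q],\qquad \Sigma(Q)=\langle Q,\psi_Q\psi_Q^T\rangle .
$$

Note that $\langle Q,\psi_Q\rangle=0$ and that $DF(Q)[\nu]=\langle\nu,\psi_Q\rangle$ for $\nu\in E_0$.

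* **(A2)** There is $v>0$ such that, for each $P\in\mathcal P$, the empirical distributions $\hat P_n$ satisfy $F(\hat P_n)\to F(P)$ in probability and $\Pr(\Sigma(\hat P_n)\succeq vI)\to1$.

Unless stated otherwise, constants depend only on $p,m,M,\rho,v$, and $N$ exceeds such a constant.

**Examples.** In the following cases (A1) holds for small $\rho$, and (A2) follows from a lower bound on the asymptotic variance.

1. Let $F=\Phi\circ G$, where $\Phi$ is real at real points and bounded and holomorphic within a fixed complex distance of $G(\mathcal P)$. This includes moment polynomials, correlations and regression coefficients of bounded, nondegenerate data. It includes Kendall's and Spearman's correlations without moment conditions.
2. Let $F(P)$ be the normalized trace of $(I+\mathbb E_PA)^{-1}$ for random matrices $0\preceq A\preceq I$, as in [16]. One can take $K=0$, $\rho=1/2$ and $M=2$ in every dimension.
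3. Let $F(Q)=\prod_{t\le t_0}\big(1-Q(T=t,\text{ uncensored})/Q(T\ge t)\big)$ be the Kaplan–Meier functional, and suppose $P(T\ge t_0)\ge3\rho$ on $\mathcal P$. Take $G(Q)=Q(T\ge t_0)$. All denominators then have modulus at least $\rho$, so $M=e^{2/\rho}$ works.

**Admissible pairs.** The distance $\|\hat P-P\|$ need not be small, so we work along the whole segment from $P$ to $\hat P$. Call a pair $(P,Q)$ of weighted samples *admissible* if the segment $[P,Q]$ lies in $\mathcal Q$ and

$$
w^T\langle Q',\psi_{P'}\psi_{Q'}^T\rangle w\ge v/2
\quad\text{for all }P',Q'\in[P,Q]\text{ and unit }w\in\mathbb R^p. \tag{2.1}
$$

Any two points of such a segment again form an admissible pair. All its points belong to

$$
\mathcal A=\{Q\in\mathcal Q:\Sigma(Q)\succeq (v/2)I\}.
$$

Call a weighted sample $P$ *typical* if $\Sigma(P)\succeq vI$ and $|G(P)-G(P_0)|<\rho/2$ for some $P_0\in\mathcal P$.

**Lemma 2.1.** *Let $\tau>0$, and draw $N$ samples from a typical $P$. With probability at least $1-C_\tau e^{-c_\tau N}$, the pair $(P,\hat P)$ is admissible and $|F(\hat P)-F(P)|<\tau$.*

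*Proof.* Let $g$ be a real function of weighted samples whose first two derivatives are bounded by $C$. Replace the summands $\delta_{X_i}/N$ of $\hat P$ by $P/N$, one at a time. The first-order terms have mean zero, so $|\mathbb Eg(\hat P)-g(P)|\le C/N$. Changing one observation changes $g(\hat P)$ by at most $C/N$. By the bounded differences inequality, any fixed deviation of $g(\hat P)$ from $g(P)$ has exponentially small probability.

Write $Q_t=P+t(Q-P)$. Let $\chi(Q)$ be a smooth function of $|G(Q)-G(P)|^2$ that equals one below $(\rho/8)^2$ and zero above $(\rho/4)^2$. Apply the previous paragraph to the entries of

$$
|G(Q_t)-G(P)|^2,\qquad \chi(Q)F(Q),\qquad 
\chi(Q_t)\chi(Q_{t'})\langle Q_t,\psi_{Q_{t'}}\psi_{Q_t}^T\rangle .
$$

Their derivatives are bounded by Cauchy's estimates. Their values at $Q=P$ are $0$, $F(P)$ and $\Sigma(P)$. They are Lipschitz in $(t,t')\in[0,1]^2$, so a union bound over a fixed grid completes the proof. ∎

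## 3. Empirical likelihood coordinates

Given a sample $Q$ and a hypothesized value $\theta$, empirical likelihood [14] fits a distribution $\pi$ with $F(\pi)=\theta$. Its Lagrange equations are

$$
Q=(1+\mu\cdot\psi_\pi)\,\pi,\qquad \theta=F(\pi). \tag{3.1}
$$

Our coordinates are $\pi$ and a vector $r$ for which $r\cdot r/2$ is the Kullback–Leibler divergence of $Q$ from $\pi$. Let $V_s$ be the open $s$-neighborhood of $\mathcal A\times\{0\}$ in $E_1\times\mathbb C^p$.

**Lemma 3.1.** *There is a biholomorphic map $(Q,\theta)\mapsto y(Q,\theta)=(\pi,r)$ whose domain contains the $c$-neighborhood of $\{(Q,F(Q)):Q\in\mathcal A\}$ and whose range contains $V_c$. The map and its inverse are bounded by $C$ and real at real points. Put $\nabla r(z)=D_Qr[\delta_z-Q]$, with $\theta$ held fixed. Then*

$$
F(\pi)=\theta,\qquad e^{-r\cdot\nabla r}\,Q=e^{r\cdot r/2}\,\pi. \tag{3.2}
$$

*For $Q\in\mathcal A$ and $\theta=F(Q)$,*

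$$
y=(Q,0),\qquad \nabla r=\Sigma(Q)^{-1/2}\psi_Q,\qquad D_\theta r=-\Sigma(Q)^{-1/2}. \tag{3.3}
$$

*Proof.* For $(\pi,\mu)\in V_s$ with $s$ small, put $g=1+\mu\cdot\psi_\pi$ and define $(Q,\theta)$ by (3.1). Since $\langle\pi,\psi_\pi\rangle=0$, Taylor's formula gives

$$
\Lambda:=\langle Q,\log g\rangle=\tfrac12\mu^TA\mu,\qquad 
A=2\int_0^1(1-t)\Big\langle\pi,\frac{\psi_\pi\psi_\pi^T}{1+t\mu\cdot\psi_\pi}\Big\rangle dt .
$$

The symmetric matrix $A$ is within $Cs$ of a real symmetric matrix with spectrum in $[v/2,C]$. Define $r=A^{1/2}\mu$ using the principal square root. Then $\Lambda=r\cdot r/2$.

At a point of $\mathcal A\times\{0\}$, the differentials are

$$
dQ=d\pi+(d\mu\cdot\psi)\pi,\qquad d\theta=\langle d\pi,\psi\rangle,\qquad dr=\Sigma^{1/2}d\mu .
$$

Hence $d\mu=\Sigma^{-1}(\langle dQ,\psi\rangle-d\theta)$, which gives (3.3). It also shows that the maps $(\pi,\mu)\mapsto(Q,\theta)$ and $(\pi,\mu)\mapsto(\pi,r)$ have derivatives with uniformly bounded inverses at these points.

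Their second derivatives are bounded. By the inverse function theorem, both maps are injective on balls of a fixed radius about these points. For small $s$, the image of each $s$-ball contains a $cs$-ball about the image of its center. Two points of $V_s$ with the same image are within $Cs$ of each other. For small $s$ they lie in one ball of injectivity, so both maps are injective on $V_s$. Composing one with the inverse of the other defines $y$.

Finally, differentiating $\langle\pi,g\rangle=1$ gives $\langle\pi,dg\rangle=-\langle d\pi,g\rangle=-\mu\cdot d\theta$. Therefore

$$
d\Lambda=\langle dQ,\log g\rangle-\mu\cdot d\theta .
$$

Taking $dQ=\delta_z-Q$ and $d\theta=0$ gives $r\cdot\nabla r=\log g-\Lambda$. Since $Q=g\pi$, this is (3.2). ∎

## 4. The leave-one-out iteration

**Two points.** We consider functions of $x=(P,\lambda)$ and $y=(\pi,r)$, both in $E_1\times\mathbb C^p$. The point $x$ holds the population and a Fourier variable. The point $y$ holds the sample, and $(Q,\theta)$ always denotes its preimage under Lemma 3.1.

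Let $W_s$ be the set of $(x,y)$ at distance less than $s$ from $((P_0,0),(Q_0,0))$ for some admissible pair $(P_0,Q_0)$.

**An operator with mean zero.** Deleting an observation at $z$ moves $y$ to

$$
y^z=(\pi^z,r^z)=y\Big(Q+\frac{Q-\delta_z}{N-1},\ \theta\Big).
$$

By Lemma 3.1 and Taylor's formula, on a sufficiently small $V_c$ and uniformly in $z$,

$$
\|N(y^z-y)\|\le C,\qquad N(r^z-r)=-\nabla r(z)+O(1/N). \tag{4.1}
$$

Put $\zeta_z=(\delta_z-P,\ F(P)-F(\pi))\in H$. For a function $u(x,y)$ whose values are bounded linear maps $H\to\mathbb C^p$, define

$$
\mathcal Lu(x,y)=\sum_zQ(z)\,e^{N\lambda\cdot(r^z-r)}\,u(x,y^z)[\zeta_z].
$$

Fix a small constant $s$. Choose $\tau$ so that $Q\in\mathcal A$ and $|\theta-F(Q)|\le\tau$ imply $\|y(Q,\theta)-(Q,0)\|<s$. Draw the data from a typical $P$. Call $Q$ *good* if $(P,Q)$ is admissible and $|F(Q)-F(P)|<\tau$.

Let $\Gamma$ be the event that $\hat P$ and all leave-one-out distributions $\hat P_{-i}$ are good. Lemma 2.1 and a union bound give $\Pr(\Gamma^c)\le Ce^{-cN}$. Write $\hat y=(\hat\pi,\hat r)=y(\hat P,F(P))$ and

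$$
\mathbb E_\lambda[a]=\mathbb E\big[1_\Gamma\,e^{N\lambda\cdot\hat r}\,a((P,\lambda),\hat y)\big].
$$

**Lemma 4.1.** *For $\lambda\in i\mathbb R^p$ with $|\lambda|<s$, we have $|\mathbb E_\lambda[\mathcal Lu]|\le2\Pr(\Gamma^c)\sup_{W_s}\|u\|$.*

*Proof.* Let $\hat y_i=(\hat\pi_i,\hat r_i)=y(\hat P_{-i},F(P))$ and

$$
S_i=1\{\hat P_{-i}\text{ is good}\}\,e^{N\lambda\cdot\hat r_i}\,u((P,\lambda),\hat y_i)[(\delta_{X_i}-P,0)].
$$

Conditioning on the observations other than $X_i$ shows that $\mathbb ES_i=0$. Since $\hat r_i$ is real, $|S_i|\le2\sup\|u\|$. On $\Gamma$ we have $F(\hat\pi)=F(P)$, so $e^{N\lambda\cdot\hat r}\mathcal Lu=N^{-1}\sum_iS_i$. Thus $\mathbb E_\lambda[\mathcal Lu]=-\mathbb E[1_{\Gamma^c}N^{-1}\sum_iS_i]$. ∎

**A scale of norms.** We now reduce functions of $(x,y)$ to functions of one point, modulo the range of $\mathcal L$. Choose either $x$ or $y$ as the *anchor* $o$, and write the other point as $o+\eta$.

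Call $(o_0,\eta_0)$ a *base point* if it represents $((P_0,0),(Q_0,0))$ for an admissible pair. Then $(o_0,t\eta_0)$ is a base point for all $t\in[0,1]$. Let $D_s$ be the $s$-neighborhood of the base points in the variables $(o,\eta)$. It is star-shaped in $\eta$ and contains $W_{s/2}$.

For a holomorphic function $a$ on $D_s$ with values in a Banach space, define

$$
\|a\|_s=\sum_{j\ge0}\frac{s^j}{j!}\,\sup\|D_\eta^ja(o,\eta_0)\|.
$$

The supremum is over base points $(o_0,\eta_0)$ and $\|o-o_0\|<s$, and derivatives carry their multilinear norms. For functions that also depend on $z\in\mathcal X$, it is over $z$ as well.

This norm dominates $\sup_{D_s}\|a\|$ and increases with $s$. By Leibniz's rule, it is submultiplicative under bilinear maps of norm at most one. Cauchy's estimates at radius $6s$ and polarization give

$$
\|a\|_s\le\sum_{j\ge0}(e/6)^j\sup_{W_{7s}}\|a\|\le2\sup_{W_{7s}}\|a\|. \tag{4.2}
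$$

We write $a^\circ(o)=a(o,0)$ for the restriction to the diagonal $x=y$. It satisfies $\|a^\circ\|_s\le\|a\|_s$.

**Lemma 4.2.** *For either anchor and $C/N\le\delta<s\le c$, the following hold.*

*(i) The function $a^\flat(o,\eta)=\int_0^1D_\eta a(o,t\eta)\,dt$ satisfies $a=a^\circ+a^\flat[\eta]$ and $\|a^\flat\|_s\le\|a\|_s/s$.*

*(ii) $\|a(x,y^z)-a(x,y)\|_{s-\delta}\le C\|a\|_s/(N\delta)$.*

*Proof.* (i) The identity is the fundamental theorem of calculus. Moreover,

$$
D_\eta^ja^\flat(o,\eta_0)=\int_0^1t^jD_\eta^{j+1}a(o,t\eta_0)\,dt .
$$

The integral contributes a factor $1/(j+1)$, which turns $j!$ into $(j+1)!$ and gives the bound.

(ii) Put $f=N(y^z-y)$. By (4.1) and (4.2), $\|f\|_s\le C_1$. For complex $|t|<\delta/C_1$, consider $a_t(x,y)=a(x,y+tf)$. With anchor $x$, this replaces $(o,\eta)$ by $(o,\eta+tf)$. With anchor $y$, it replaces $(o,\eta)$ by $(o+tf,\eta-tf)$, and $f$ does not depend on $\eta$.

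In both cases, if $\|o-o_0\|<s-\delta$, the new anchor $o'$ is independent of $\eta$ and within $s$ of $o_0$. Expand

$$
a_t=\sum_j\frac1{j!}D_\eta^ja(o',\eta_0)\big[(\eta-\eta_0\pm tf)^{\otimes j}\big]
$$

and insert the Taylor series of $f$ at $\eta_0$. Bounding every coefficient by its supremum gives

$$
\|a_t\|_{s-\delta}\le\sum_j\frac{(s-\delta+C_1|t|)^j}{j!}\sup\|D_\eta^ja\|\le\|a\|_s .
$$

The Taylor coefficients of $a_t-a_0$ are holomorphic in $t$ and vanish at $t=0$. Apply Schwarz's lemma to any finite weighted sum of their norms, each at an arbitrarily chosen point, and then take suprema. This gives $\|a_t-a_0\|_{s-\delta}\le2C_1|t|\,\|a\|_s/\delta$. Set $t=1/N$. ∎

**One step.** The next lemma is the central estimate. Its error contains only one factor $1/\delta$.

**Lemma 4.3.** *There are constants $s_1\le1$ and $C_0$ with the following property. For either anchor, $C_0/N\le\delta<s\le s_1$, and any $\mathbb C^p$-valued $a$ with $\|a\|_s<\infty$, we can write*

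$$
a=a^\circ+\mathcal Lu+a',\qquad 
\|u\|_s\le\frac{C_0}{s}\|a\|_s,\qquad 
\|a'\|_{s-\delta}\le\frac{C_0}{Ns\delta}\|a\|_s .
$$

*Proof.* Define

$$
\xi(x,y)=\sum_zQ(z)e^{-\lambda\cdot\nabla r(z)}\zeta_z\in H .
$$

The expression $u[\xi]$ arises from $\mathcal Lu$ by two replacements. We replace $u(x,y^z)$ by $u(x,y)$, and $N(r^z-r)$ by $-\nabla r(z)$. Lemma 4.2(ii) bounds the first change, and (4.1) and (4.2) bound the second. All other factors have bounded norm by (4.2). Hence

$$
\|\mathcal Lu-u[\xi]\|_{s-\delta}\le C\|u\|_s/(N\delta). \tag{4.3}
$$

On the diagonal, $P=\pi$ and $\lambda=r$. So (3.2) gives

$$
\xi(y,y)=e^{r\cdot r/2}\sum_z\pi(z)(\delta_z-\pi,0)=0 .
$$

On $W_c$ we therefore have

$$
\xi=\Xi[x-y],\qquad \Xi(x,y)=\int_0^1D_x\xi\big(y+t(x-y),y\big)\,dt .
$$

We claim that $\Xi$ has a bounded inverse. At $((P,0),(Q,0))$ with $(P,Q)$ admissible, put $\bar\psi=\int_0^1\psi_{Q+t(P-Q)}dt$. By (3.3) and $\langle Q,\psi_Q\rangle=0$,

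$$
\Xi[(\nu,l)]=\Big(-\nu-\big(l\cdot\Sigma(Q)^{-1/2}\psi_Q\big)Q,\ \ \langle\nu,\bar\psi\rangle\Big).
$$

Eliminating $\nu$ from $\Xi[(\nu,l)]=(\nu',l')$ leaves

$$
\langle Q,\bar\psi\psi_Q^T\rangle\,\Sigma(Q)^{-1/2}l=-l'-\langle\nu',\bar\psi\rangle .
$$

By (2.1), the real matrix $\langle Q,\bar\psi\psi_Q^T\rangle$ has an inverse of norm at most $2/v$. Thus $\|\Xi^{-1}\|\le C$ at base points. By Cauchy's estimates and a Neumann series, $\Xi^{-1}$ is bounded and holomorphic on $W_{7s_1}$ for small $s_1$.

Set $u=\pm a^\flat\,\Xi^{-1}$, with the sign for which $\eta=\pm(x-y)$. Then $u[\xi]=a-a^\circ$, and $a'=u[\xi]-\mathcal Lu$. The bounds follow from Lemma 4.2(i), (4.2) and (4.3). ∎

**Iterating in both directions.** We first anchor at the population, to find how the law of $\hat r$ differs from a normal law. We then anchor at the sample, to find a statistic that cancels this difference.

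**Theorem 4.4.** *There are constants $s_2,c,C$ such that, for $k\le cN$, there are holomorphic functions $b,h:V_{s_2/2}\to\mathbb C^p$, bounded by $C$, with the following property. Put $\beta(P,\lambda)=\int_0^1b(P,t\lambda)\,dt$. On $W_{s_2/4}$,*

$$
N(r-\lambda)=b(x)+\mathcal Lu+O(2^{-k}), \tag{4.4}
$$

$$
e^{\lambda\cdot(h(y)+\beta(x))}=1+\lambda\cdot\mathcal L\tilde u+O(2^{-k}), \tag{4.5}
$$

*where $u$ and $\tilde u$ are bounded by $CN$ on that set. The function $h$ is real at real points.*

*Proof.* **Anchor $x$.** The function $N(r-\lambda)$ vanishes on the diagonal and has norm at most $Ns_1$ at radius $s_1$. Apply Lemma 4.3 with $\delta=s_1/4$. The remainder has norm at most $B/2$ at radius $3s_1/4$, where $B=8C_0/s_1$.

Apply the lemma $k$ more times, each time to the previous remainder, with $\delta=4C_0/(Ns_1)$. If $k\le s_1^2N/(16C_0)$, the radius stays at least $s_1/2$, and each step halves the norm. Summing the diagonal terms and the functions $u$ gives (4.4), with $|b|\le B$ on $V_{s_1/2}$. Hence also $|\beta|\le B$ there.

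**Anchor $y$.** Choose $s_2\le s_1/14$ with $e^{16Bs_2}\le5/4$. For $s\le s_2$ we have $\|\lambda\|_s\le2s$ and, by (4.2), $\|\beta\|_s\le2B$. Define

$$
\mathcal N(w)=w\sum_{j\ge0}\frac{(\lambda\cdot w)^j}{(j+1)!},\qquad\text{so that}\qquad \lambda\cdot\mathcal N(w)=e^{\lambda\cdot w}-1 .
$$

On the ball $\|w\|_s\le8B$, the map $w\mapsto\mathcal N(w)-w$ has Lipschitz constant at most $e^{16Bs}-1\le1/4$.

Start with $h_0=0$ and $\tilde u_0=0$, and define the residuals

$$
a_j=\mathcal N(h_j+\beta)-\mathcal L\tilde u_j .
$$

Then $\|a_0\|_{s_2}\le3B$. Put $\delta=8C_0/(Ns_2)$. Given $a_j$, apply Lemma 4.3 at radius $s=s_2-j\delta$ to write $a_j=a_j^\circ+\mathcal Lu_j+a_j'$. Update

$$
h_{j+1}=h_j-a_j^\circ,\qquad \tilde u_{j+1}=\tilde u_j+u_j .
$$

The new residual is

$$
a_{j+1}=\big[\mathcal N(h_j+\beta-a_j^\circ)-\mathcal N(h_j+\beta)+a_j^\circ\big]+a_j' .
$$

If $k\le s_2^2N/(16C_0)$, all radii are at least $s_2/2$. Suppose that $\|a_i\|_{s_2-i\delta}\le3B2^{-i}$ for all $i\le j$. Then $h_j$ and $h_{j+1}$ have norm at most $6B$, so the Lipschitz bound applies. The bracket has norm at most $\|a_j\|_s/4$, and Lemma 4.3 gives $\|a_j'\|_{s-\delta}\le\|a_j\|_s/4$.

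By induction, $\|a_k\|_{s_2/2}\le3B2^{-k}$. Taking the product with $\lambda$ gives (4.5) for $h=h_k$ and $\tilde u=\tilde u_k$. Every operation used preserves the property of being real at real points. ∎

## 5. Consequences for confidence sets

### 5.1. An exponentially accurate pivot

**The statistic.** Choose $\tau$ as before Lemma 4.1, for $s=s_2/4$. For $Q\in\mathcal A$ and real $\theta$ with $|\theta-F(Q)|\le\tau$, define

$$
R_k(Q,\theta)=r+\frac{h(y)}{N},\qquad y=(\pi,r)=y(Q,\theta). \tag{5.1}
$$

For other $\theta$, let $\theta'$ be the nearest point of this ball and put $R_k(Q,\theta)=R_k(Q,\theta')+\theta'-\theta$. For $Q\notin\mathcal A$, put $R_k=-\theta$. Then $R_k$ is continuous in $\theta$, and bounded by $C$ for $|\theta|\le M$.

Where (5.1) applies, (3.3) gives

$$
R_k(Q,\theta)=\Sigma(Q)^{-1/2}(F(Q)-\theta)+O\big(|F(Q)-\theta|^2+1/N\big) \tag{5.2}
$$

and $D_\theta R_k=-\Sigma(Q)^{-1/2}+O(\tau+1/N)$. We decrease $\tau$ so that, for $p=1$, the slope in $\theta$ is everywhere at most $-c$.

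**Locality.** For any $S\subset\mathcal X$, the maps $y$, $y\mapsto y^z$ for $z\in S$, $\Xi$ and $\Xi^{-1}$ preserve the property of being supported in $S$. Running the construction on the support of $Q$ therefore gives the same value in (5.1). This value is determined by the values of $F$ on reweightings of the data. It arises from them by finitely many differentiations, integrations, compositions and inversions, so it is measurable in the data.

**Theorem 5.1.** *Assume (A1) and (A2). There are constants $c_0,C$ such that for $N\ge C$, $k\le c_0N$, $P\in\mathcal P$ and $t\in\mathbb R^p$ with $|t|\le c_0\sqrt N$,*

$$
\Big|\mathbb E\exp\big(it\cdot\sqrt N\,R_k(\hat P,F(P))\big)-e^{-|t|^2/2}\Big|\le C2^{-k}.
$$

*Proof.* First let $P$ be a typical weighted sample. Choose $c_0<s_2/4$ so small that Theorem 4.4 applies and $N\Pr(\Gamma^c)\le C2^{-c_0N}$. For $\lambda\in i\mathbb R^p$ with $|\lambda|\le c_0$, put $\varphi(\lambda)=\mathbb E_\lambda[1]$. By (4.4) and Lemma 4.1,

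$$
\nabla\varphi(\lambda)=\mathbb E_\lambda[Nr]=\big(N\lambda+b(P,\lambda)\big)\varphi(\lambda)+O(2^{-k}).
$$

Integrate this linear equation along the segment from $0$ to $\lambda$. Its propagator from $\sigma\lambda$ to $\lambda$ is

$$
\exp\Big(\tfrac12N(1-\sigma^2)\,\lambda\cdot\lambda+\int_\sigma^1\lambda\cdot b(P,\sigma'\lambda)\,d\sigma'\Big).
$$

This is bounded by $C$, because $\lambda\cdot\lambda\le0$. Since $\varphi(0)=\Pr(\Gamma)$, we obtain

$$
\varphi(\lambda)=e^{N\lambda\cdot\lambda/2+\lambda\cdot\beta(P,\lambda)}+O(2^{-k}).
$$

By (4.5) and Lemma 4.1, $e^{\lambda\cdot\beta}\,\mathbb E_\lambda[e^{\lambda\cdot h}]=\varphi(\lambda)+O(2^{-k})$. Hence

$$
\mathbb E\big[1_\Gamma\, e^{N\lambda\cdot R_k(\hat P,F(P))}\big]=e^{N\lambda\cdot\lambda/2}+O(2^{-k}).
$$

Removing $1_\Gamma$ and setting $\lambda=it/\sqrt N$ proves the bound for typical weighted samples.

Now let $P\in\mathcal P$, fix $N$, and let $n\to\infty$. By (A2) and the law of large numbers for $G$, the distribution $\hat P_n$ is typical with probability tending to one. Draw $N$ samples from $\hat P_n$ and apply the bound conditionally.

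The $N$ selected indices are distinct with probability tending to one. On this event, exchangeability lets us take them to be $1,\dots,N$. The bound therefore holds for $R_k(\hat P_N,F(\hat P_n))$, up to a term $o(1)$. Since $F(\hat P_n)\to F(P)$ and $R_k$ is continuous in $\theta$, it holds for $R_k(\hat P_N,F(P))$. ∎

**Removing high frequencies.** Let $R=R_k$ with $k=\lfloor c_0N\rfloor$. Let $J_0\in\mathbb R^p$ have independent coordinates with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function is supported in $[-1,1]^p$. Put $J=(\sqrt p/c_0)J_0$. Take $J$ independent of the data and of a standard normal vector $Z$.

**Theorem 5.2.** *Assume (A1) and (A2), and put $T(\theta)=\sqrt N\,\big(R(\hat P,\theta)+J/N\big)$. For $N\ge C$,*

$$
\sup_{P\in\mathcal P}\ d_{\rm TV}\big(T(F(P)),\ Z+J/\sqrt N\big)\le Ce^{-cN}.
$$

*Thus, for every Borel set $S$, the confidence set $\{\theta:T(\theta)\in S\}$ has coverage within $Ce^{-cN}$ of the known number $\Pr(Z+J/\sqrt N\in S)$.*

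*For $p=1$, let $q_\alpha$ and $z_\alpha$ be the $\alpha$-quantiles of $Z+J/\sqrt N$ and $Z$. The equation $T(U_\alpha)=-q_\alpha$ has a unique solution, which increases with $\alpha$, and*

$$
\sup_{P\in\mathcal P}\ \sup_{0<\alpha<1}\big|\Pr(F(P)\le U_\alpha)-\alpha\big|\le Ce^{-cN}.
$$

*For fixed $\alpha$ and $P$, we have $U_\alpha=F(\hat P)+z_\alpha\sqrt{\Sigma(\hat P)/N}+O_P(1/N)$.*

*Proof.* Both characteristic functions vanish for $|t|>c_0\sqrt N$. By Theorem 5.1 and Fourier inversion, the two densities differ uniformly by at most $CN^{p/2}e^{-cN}$. Both laws have second moment at most $CN$. For any $L>0$, their distance is therefore at most

$$
CL^pN^{p/2}e^{-cN}+CN/L^2 .
$$

Take $L=e^{cN/(2p)}$ and decrease $c$.

For $p=1$, the function $T$ is a decreasing homeomorphism of $\mathbb R$. So $F(P)\le U_\alpha$ exactly when $T(F(P))\ge-q_\alpha$. The reference law is symmetric, which gives the coverage bound. The expansion follows from (5.2) and $q_\alpha=z_\alpha+O(N^{-1/2})$. ∎

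### 5.2. Confidence limits without noise

When $F$ is a function of means, a small continuous component of the data can take the place of $J$.

**Theorem 5.3.** *Assume (A1) and (A2), with $p=m=1$, $\mathcal X\subset\mathbb R^q$ and $F=\Phi\circ G$. Let $\Phi$ be holomorphic and bounded by $M$ within distance $3\rho$ of $G(\mathcal P)$. Fix $P\in\mathcal P$. Suppose that on some open ball*

* *$K$ is real analytic,*
* *$P$ dominates a positive multiple of Lebesgue measure, and*
* *$\psi_P=D\Phi(G(P))[K-G(P)]$ is not constant.*

*Then, with constants that may also depend on $P$, $K$ and $\Phi$,*

$$
\sup_{x\in\mathbb R}\big|\Pr\big(\sqrt N\,R(\hat P,F(P))\le x\big)-\Pr(Z\le x)\big|\le Ce^{-cN}.
$$

*Proof.* Put $\Psi=NR(\hat P,F(P))$. It suffices to show that

$$
|\mathbb Ee^{i\omega\Psi}|\le Ce^{-cN}\qquad\text{for all }\omega\ge c_0. \tag{5.3}
$$

Indeed, together with Theorem 5.1 and the boundedness of $R$, this bounds the difference of the two characteristic functions by $C\min(\sqrt N|t|,e^{-cN})$ for all $t$. Esseen's smoothing inequality with cutoff $e^N$ then gives the theorem.

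Let $\sigma^2=\int\psi_P^2\,dP$, which is at least $v$ by (A2). After relabeling or reflecting a coordinate, there is a small complex ball $\Omega$, centered in the given real ball, with the following properties. The map $K$ is holomorphic on $\Omega$, with $|K|\le2$, and $\operatorname{Re}\partial_1\psi_P/\sigma\ge2\gamma>0$ there. Let $I$ be a much smaller real cube with the same center.

Write $P$ as a mixture in which the uniform law on $I$ has weight $\kappa>0$. Let $n=\lfloor\varepsilon N\rfloor$ for a small constant $\varepsilon<\kappa/2$. Except with exponentially small probability, at least $n$ observations come from the uniform component. Condition on the mixture labels and on all observations except the first $n$ of these.

Let $Q_*$ be the empirical distribution with these $n$ observations moved to the center of $I$. Except with exponentially small probability, the first two moments of $K$ under $Q_*$ are within $C\varepsilon$ of those under $P$. For small $\varepsilon$, it follows that $Q_*\in\mathcal A$ and that (5.1) applies for all positions $z_1,\dots,z_n\in I$.

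We extend $\Psi$ to complex positions. The formula $\Phi(\langle Q,K\rangle)$ is holomorphic and bounded by $M$ on the $\rho$-neighborhood of $\mathcal Q$ in $\ell^1(\mathcal X\cup\Omega)$. The constructions of $r$ and $h$ therefore apply in this larger space, with the same base points and constants. By locality, they extend the original functions.

Moving $n$ observations within $\Omega$ changes $Q_*$ by at most $2\varepsilon$, so $\Psi$ is defined and bounded on $\Omega^n$. Where the moving atoms are distinct from each other and from the fixed ones, their positions enter every step as holomorphic parameters. Hence $\Psi$ is holomorphic there. It extends across the exceptional set by Riemann's theorem, and this set has probability zero in $I^n$.

By (3.3) and Cauchy's estimates, moving one atom from $z$ to $z'$ in $\Omega$ changes $\Psi$ by

$$
(\psi_P(z')-\psi_P(z))/\sigma+O(\varepsilon+1/N).
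$$

Apply Cauchy's estimate in that atom's position. For small $\varepsilon$ and large $N$, the derivative of $\Psi$ in the first coordinate of each $z_i$ has real part at least $\gamma$, as long as all positions lie in the ball of half the radius.

Let $I_1$ be the first side of $I$. In each of these $n$ coordinates, deform $I_1$ to the path $x+i\vartheta\operatorname{dist}(x,\partial I_1)$, where $0<\vartheta<1$. Since $\Psi$ is real at real positions,

$$
\operatorname{Im}\Psi\ge\gamma\vartheta\sum_i\operatorname{dist}(x_i,\partial I_1)
$$

on the new contour. The conditional expectation of $e^{i\omega\Psi}$ thus has modulus at most

$$
\Big(\frac{\sqrt{1+\vartheta^2}}{|I_1|}\int_{I_1}e^{-c_0\gamma\vartheta\operatorname{dist}(x,\partial I_1)}dx\Big)^n .
$$

The base equals $1-c\vartheta+O(\vartheta^2)$. It is less than one for small $\vartheta$, which proves (5.3). ∎

### 5.3. The exponent is optimal

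A limit that ignores the data and equals $\pm\infty$ at random can have exact coverage. A lower bound therefore needs a precision requirement. We say that an upper limit $U$ of level $\alpha$ has *precision $L$* if

$$
\Pr\big(U\ge F(P)+L/\sqrt N\big)\le\alpha/2\qquad\text{for all }P\in\mathcal P .
$$

For large $N$, the limits of Theorem 5.2 have precision $L$ for some $L$ independent of $N$, because $T$ has slope at most $-c\sqrt N$.

Let $\mathcal X=\{-1,1\}^2$, and let $\mathcal P$ consist of the product laws with means $(a,b)\in[-\frac12,\frac12]^2$.

**Theorem 5.4.** *There are functionals $F_N$ that satisfy (A1) and (A2) with $K=0$, $\rho=1$, $M=3$ and $v=1/2$, and that have the following property. For $\alpha\in(0,1)$ and $L>0$, there is $C=C(\alpha,L)$ such that, for $N\ge C$, every upper limit $U$ for $F_N$ with precision $L$ satisfies*

$$
\Delta:=\sup_{P\in\mathcal P}\big|\Pr(F_N(P)\le U)-\alpha\big|\ge e^{-CN}.
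$$

*This includes randomized limits.*

*Proof.* Choose an odd $n\in[7N,8N]$, put $\varepsilon=20^{-n}$, and let $\mathsf T_n$ be the Chebyshev polynomial. For a measure with means $(a,b)$, define

$$
F_N=b-\varepsilon\,\mathsf T_n(2a).
$$

On the neighborhood in (A1) we have $|a|,|b|\le2$ and $|\mathsf T_n(2a)|\le9^n$, so $|F_N|\le3$. On $\mathcal P$, the influence function has variance at least $1-b^2\ge3/4$. This verifies the assumptions.

The function $g(a,b)=\Pr_{a,b}(U\ge0)-\alpha$ is a polynomial of degree at most $N$ in each variable. Let $S$ be the maximum of $|g(\frac12\cos s,\varepsilon\cos t)|$ over real $s,t$. Where $t\equiv ns\pmod{2\pi}$, we have $F_N=0$ and hence $|g|\le\Delta$.

Any $(s,t)$ can be moved to such a point by changing $s$ by at most $\pi/n$. Bernstein's inequality bounds the derivative in $s$ by $NS$. Thus $S\le\Delta+\pi NS/n\le\Delta+S/2$. In particular,

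$$
|g(0,b)|\le2\Delta\qquad\text{for }|b|\le\varepsilon .
$$

Put $f(w)=g(0,w/\sqrt N)$. Since $n$ is odd, $F_N=b$ when $a=0$. The precision requirement therefore gives $|f(-L)|\ge\alpha/2$. For complex $b$ we have $\frac12(|1+b|+|1-b|)\le(1+|b|^2)^{1/2}$, so

$$
|f(w)|\le1+e^{|w|^2/2}\qquad(w\in\mathbb C).
$$

Interpolate $f$ at the $j$ points $0,\varepsilon/j,\dots,(j-1)\varepsilon/j$. Hermite's remainder formula on the circle $|w|=3L+3$ bounds the error at $-L$ by $C_L2^{-j}$. Fix $j=j(\alpha,L)$ so that this is at most $\alpha/4$. Lagrange's formula then gives

$$
\alpha/4\le2\Delta\, j\big((L+1)j/\varepsilon\big)^{j-1}.
$$

Since $\varepsilon\ge20^{-8N}$, the theorem follows. ∎

## 6. Comparison, conclusion, and outlook

**Comparison to higher-order confidence sets.** The closest earlier results are the arbitrary fixed-order corrections of Withers [21], Hall [9], Beran [3], and Hall and Martin [11]. Bartlett correction of empirical likelihood gives error $O(N^{-2})$ [7]. Recent work obtains the same two-sided order at low computational cost [12]. These results allow unbounded influence functions and finite smoothness, which (A1) excludes. Under (A1) and (A2), Theorem 5.2 goes beyond every fixed order and needs no Edgeworth expansion.

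The form $r+h/N$ is that of Barndorff-Nielsen's modified likelihood root [1]. Successive improvement of approximate ancillaries in parametric models appears in [18]. Finite-sample intervals for bounded means, such as those of [15], serve a different purpose: they guarantee that coverage is at least the nominal level.

**Comparison to bias correction.** Schäfer [16] analyzes the classical bootstrap iteration, which evaluates $F$ only at resamples. Our statistic also needs no formula for $F$, but it uses exact values at arbitrary reweightings. With this stronger access, an exponent linear in $N$ is attainable for the whole distribution. For example, $U_{1/2}$ is median-unbiased up to $Ce^{-cN}$. Taylor-based estimators such as [6] address bias and normal approximation in high dimensions under moment conditions, a regime that we do not treat.

**Origins of the technique.** Taking about $1/\varepsilon$ steps that each shrink an analytic domain by about $\varepsilon$ is Neishtadt's method in averaging theory [13]. Reducing two-point amplitudes modulo negligible ones is a device from analytic microlocal analysis [17] and the construction of Bergman kernels [4]. Lemma 4.1 is a leave-one-out identity of the kind used in Stein's method [19]. Smoothing by a band-limited kernel is classical [8], and so is the bounded differences inequality [2]. The new step is Lemma 4.3, which performs the reduction for empirical measures, in both directions and with constants independent of the sample space.

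**Conclusion and outlook.** For nondegenerate functionals that are analytic in the weights, the best uniform coverage error at root-$N$ precision is $e^{-\Theta(N)}$. The lower bound concerns the class, so particular functionals may allow better accuracy. We have not optimized the constants, and direct evaluation of $R_k$ has a cost that grows at least exponentially in $k$. We leave open whether the same accuracy is attainable in polynomial time. We also leave open the best coverage accuracy of the classical iterated bootstrap when its depth grows with $N$.
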